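# The Worst-Case Price of Political Fairness in Compact Districting of a Square State

Claude

*Autonomous unpublished manuscript*

Optimization models for political districting trade compactness against three fairness measures: the efficiency gap, partisan asymmetry, and competitiveness. This paper determines how much compactness each measure can cost in an idealized state. The state is a uniformly populated square with two parties and full turnout. It is divided into $K$ districts of exactly equal population with arbitrarily fine boundaries, and compactness is the moment of inertia in the grid distance.

The main theorem shows that separating the parties along a diagonal line is the worst geography for every prescribed list of district vote-shares, up to an additive $5/\sqrt K$ in the square root of the compactness. This yields the three worst-case Pareto-frontiers up to absolute constants. Let the statewide vote-share be $1/2+v$, with $0\le v\le 1/6$, $K$ even, and $vK$ an integer. In the worst case, a zero efficiency gap multiplies the optimal moment of inertia by $\Theta(1+Kv^3)$, zero asymmetry by $\Theta(1+Kv)$, and the smallest possible maximum margin by $\Theta(K)$. As $v\to0$ and these factors diverge, their leading constants are $2$, $2/3$, and $\pi/4-1/3$. Contiguous plans attain the upper bounds with arbitrarily small error in each objective.

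## 1. Introduction

A commission that wants politically fair districts usually has to accept less compact ones. Swamy, King, and Jacobson (2023) measure this loss by computing approximate Pareto-frontiers between the moment of inertia and each of three fairness objectives. In their Wisconsin study, the smallest efficiency gap costs at most about 2% in compactness, and the most competitive plans cost 6% to 10%. The most symmetric plans cost 46% to 72%, although those runs did not reach optimality.

Such figures depend on both the algorithm and the location of the voters. They do not show how far a better algorithm could move the frontiers, or whether one notion of fairness is inherently more expensive than another.

This paper answers the worst-case form of these questions for a uniformly populated square with exact population balance and unlimited geographic resolution. The *price* of a fairness requirement is the factor by which it increases the optimal moment of inertia, maximized over all voter geographies with a given statewide vote-share $1/2+v$. Theorem 1 identifies a single geography that is essentially the worst for every requirement expressed through district vote-shares. It also reduces the price to a one-dimensional transportation problem.

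Table 1 gives the consequences for the three objectives. The lower bounds hold for all plans, so no algorithm can improve on them. The upper bounds hold for all geographies, so no example can be worse by more than a constant factor.

**Table 1.** Worst-case prices for $K$ even, $vK$ an integer, and $0\le v\le1/6$. Here $x_+=\max\{x,0\}$ and $\epsilon_0=2v(1-2v)$. The last column is asymptotically exact when $v\to0$ and the entry tends to infinity.

| Requirement | Price | Price at the smallest $\epsilon$ |
|---|---|---|
| Efficiency gap $\le\epsilon$, with $\epsilon K$ an integer | $\Theta(1+K(v-\epsilon)_+^3)$ | $2Kv^3$ |
| Partisan asymmetry $\le\epsilon$, with $v>0$ | $\Theta(1+Kv(1-\epsilon/\epsilon_0)_+^3)$ | $\frac23Kv$ |
| Maximum margin $\le\epsilon$, with $2v\le\epsilon\le1$ | $\Theta(1+K(1-\epsilon))$ | $(\frac\pi4-\frac13)K$ |

Thus perfect efficiency has a bounded price exactly when $v=O(K^{-1/3})$, and perfect symmetry exactly when $v=O(1/K)$. The price of perfect competitiveness grows linearly in $K$ even in a tied state. Theorem 5 adds a limit on multilevel methods. Grouping the state into small units without consulting the votes can lose a factor of order $K$ relative to unrestricted plans.

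Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the worst geography, Section 5 derives the frontiers, and Section 6 concludes. The proofs appear in the e-companion that follows the references.

## 2. Related Literature

The question comes from the study of fairness in districting (Section 2.1). The methods come from isoperimetry, optimal transport, and rounding (Section 2.2).

### 2.1. Compactness and Political Fairness

The closest theoretical result is due to Alexeev and Mixon (2018a), who also work in a square with unlimited resolution. For any threshold on the perimeter-based Polsby–Popper score, they construct a nearly tied electorate in which every balanced, compact plan has an efficiency gap near $1/2$. They ask how this depends on the segregation of the voters and on the compactness measure, and they suggest that a general trade-off theorem exists. Theorem 1 is such a theorem for the moment of inertia. Their hard geography is finely mixed, whereas the hard geography here is fully segregated.

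Alexeev and Mixon (2018b, 2024) study compact districts for random voters. Benadè et al. (2023) measure empirically the compactness lost to a seat target. Chuang et al. (2024) prove hardness results for drawing competitive districts and examine the effect on compactness experimentally. These works do not give matching worst-case bounds for the frontiers of Swamy et al. (2023), and such bounds appear to be new.

The term *price of fairness* follows Bertsimas et al. (2011). Measuring compactness relative to the best attainable plan follows Fryer and Holden (2011).

### 2.2. Transportation and Rounding

Burchard et al. (2023) and Candau-Tilh et al. (2023) show that balls maximize the cost of transporting a set of given volume into its complement. The latter work with dual potentials, and Lemma 1 follows the same general approach of rearranging potentials. Here there are $K$ coupled transportation problems, and the geometric input is the grid isoperimetric inequality of Bollobás and Leader (1991).

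Pairing voters before clustering them is a fractional form of the fairlets of Chierichetti et al. (2017). The rounding in Lemma 2 combines a space-filling curve (Platzman and Bartholdi 1989) with an ordering lemma that is essentially the rounding result of Newman et al. (2018) for the gasoline problem.

## 3. Politically Fair Districting of a Square

### 3.1. The Districting Problem

The state is $\Omega=[0,1]^2$, and the population of a set is its area $|\cdot|$. All sets are measurable. Distance is $d(x,y)=|x_1-y_1|+|x_2-y_2|$. This is the limit, on a fine grid of units, of the shortest-path distance used by Swamy et al. (2023). Using Euclidean distance changes every moment of inertia by a factor of at most two, so it preserves all the $\Theta$-estimates.

A *geography* is a set $A\subset\Omega$ of voters for party $A$. The rest, $B=\Omega\setminus A$, vote for party $B$. Write
$$|A|=1-\beta=\tfrac12+v,\qquad |B|=\beta=\tfrac12-v,\qquad 0<\beta<1 .$$

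A *plan* $z=(D_1,\dots,D_K)$ partitions $\Omega$ into $K$ districts of area $1/K$. Its *share vector* $\omega$ has entries $\omega_k=K|D_k\cap A|$, whose mean is $1-\beta$. Its compactness is the moment of inertia of Hess et al. (1965),
$$\phi_{comp}(z)=\sum_{k=1}^K\min_{c\in\Omega}\int_{D_k}d(x,c)^2\,dx .$$
Let $\phi_K^*$ be the infimum of $\phi_{comp}$ over all plans.

**Proposition 1.** *Every plan satisfies $1/(4K)\le\phi_{comp}\le1$, and $\phi_K^*=(1+o(1))/(4K)$ as $K\to\infty$.*

### 3.2. Fairness Objectives

The three objectives of Swamy et al. (2023) depend only on $\omega$. Let $S$ be the fraction of districts won by $A$. As in their model, ties are broken so as to minimize the efficiency gap. With equal turnout,
$$\phi_{EG}=\left|S-\tfrac12-2v\right|,\qquad \phi_{cmpttv}=\max_k|2\omega_k-1| .$$

For partisan asymmetry, sort the shares as $\alpha_1\ge\dots\ge\alpha_K$. Let $\operatorname{cl}(x)$ be the point of $[-\frac12,\frac12]$ nearest to $x$, and set
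$$G(x)=\frac1K\sum_{l=1}^K\operatorname{cl}(x-\alpha_l).$$
Under a uniform swing truncated to $[0,1]$, party $A$ needs the average vote-share $\frac12-G(\alpha_k)$ to win $k$ districts. The area between the two vote-seat curves, which is their objective (22), is therefore
$$\phi_{PA}=\frac1K\sum_{k=1}^K|e_k|,\qquad e_k=G(\alpha_k)+G(\alpha_{K+1-k}).$$

### 3.3. Contiguity

Plans are not required to be contiguous, which only strengthens the lower bounds. For the upper bounds, contiguity can be restored afterward.

**Proposition 2.** *For every plan and every $\gamma>0$, there is a plan whose districts are connected polygons, each differing from the corresponding original district by a set of area at most $\gamma$.*

As $\gamma\to0$, the changes in $\phi_{comp}$, $\phi_{PA}$, and $\phi_{cmpttv}$ vanish. If no district is tied, $\phi_{EG}$ is unchanged for small $\gamma$. The only construction that relies on ties is in Theorem 2, and its proof shows how to remove them.

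## 4. The Worst Political Geography

Define
$$Q(u)=\begin{cases}\sqrt{2u},&0\le u\le\frac12,\\ 2-\sqrt{2(1-u)},&\frac12\le u\le1.\end{cases}$$
The set $\{x\in\Omega:x_1+x_2\le Q(u)\}$ has area $u$, and $Q'\ge1$. The *diagonal geography* is
$$A^*=\{x\in\Omega:x_1+x_2>Q(\beta)\}.$$
Call $Q^{-1}(x_1+x_2)$ the *rank* of $x$. In this geography, the voters of $A$ are those of rank above $\beta$.

A *pairing* for a share vector $\omega$ consists of measures $\sigma_1,\dots,\sigma_K$, each of mass $1/K$, on pairs of ranks $(u,w)\in[\beta,1)\times(0,\beta]$, such that:

- the $u$-marginal of $\sum_k\omega_k\sigma_k$ is Lebesgue measure on $[\beta,1)$;
- the $w$-marginal of $\sum_k(1-\omega_k)\sigma_k$ is Lebesgue measure on $(0,\beta]$.

Uniform measures give one pairing. Define the *transportation cost*
$$T(\omega)=\inf_\sigma\ \sum_{k=1}^K\omega_k(1-\omega_k)\int\big(Q(u)-Q(w)\big)^2\,d\sigma_k .\tag{1}$$
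Since $0\le Q\le 2$,
$$T(\omega)\le\frac4K\sum_k\omega_k(1-\omega_k)\le 1.\tag{2}$$

**Theorem 1.** *Let $K\ge1$ and $0<\beta<1$, and let $\omega\in[0,1]^K$ have mean $1-\beta$.*

*(a) In the diagonal geography, every plan with share vector $\omega$ has $\phi_{comp}\ge T(\omega)$.*

*(b) In every geography with $|B|=\beta$, some plan with share vector exactly $\omega$ has*
$$\sqrt{\phi_{comp}}\le\sqrt{T(\omega)}+\frac5{\sqrt K}.$$

Part (b) passes through a relaxation. A *fractional plan* for $(A,\omega)$ consists of measures $\pi_1,\dots,\pi_K$, each of mass $1/K$, on pairs $(a,b)\in\Omega^2$. The $a$-marginal of $\sum_k\omega_k\pi_k$ must be Lebesgue measure on $A$, and the $b$-marginal of $\sum_k(1-\omega_k)\pi_k$ must be Lebesgue measure on $B$. Its cost is
$$\sum_k\omega_k(1-\omega_k)\int d(a,b)^2\,d\pi_k .$$

**Lemma 1.** *Every geography with $|B|=\beta$ has a fractional plan of cost at most $T(\omega)$.*

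**Lemma 2.** *If a fractional plan has cost $R$, then some plan with share vector $\omega$ has $\sqrt{\phi_{comp}}\le\sqrt R+\sqrt{24/K}$.*

The rounding error has the same order as $\sqrt{\phi_K^*}$, even when all $K$ shares are different. Hence Theorem 1 determines the price of any requirement on the shares.

Let $\mathcal C$ be a nonempty set of share vectors with mean $1-\beta$, and let $T(\mathcal C)=\inf_{\omega\in\mathcal C}T(\omega)$. The price of $\mathcal C$ is
$$P(\mathcal C)=\frac1{\phi_K^*}\ \sup_{|A|=1-\beta}\ \inf\{\phi_{comp}(z): z\text{ has share vector in }\mathcal C\}.$$

**Corollary 1.** *$P(\mathcal C)=\Theta(1+KT(\mathcal C))$, with absolute implied constants. If $KT(\mathcal C)\to\infty$, then $P(\mathcal C)=(4+o(1))KT(\mathcal C)$.*

This follows from Theorem 1, Proposition 1, and $P(\mathcal C)\ge1$.

## 5. Worst-Case Pareto-Frontiers

Throughout this section, $K$ is even, $vK$ is an integer, and $0\le v\le1/6$. In particular, $\frac13\le\beta\le\frac12$. Write $T_{EG}(\epsilon)$ for $T(\{\omega:\phi_{EG}\le\epsilon\})$, and define $T_{PA}$ and $T_{cmpttv}$ in the same way.

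All three strictest requirements are governed by one function,
$$\Gamma(\lambda,m)=\lambda\int_0^m\left[Q\Big(\beta+\frac{\lambda s}{1-\lambda}\Big)-Q(\beta-m+s)\right]^2ds .$$
It is the cost of placing a mass $m$ of $B$'s voters in districts of share $\lambda$, using the voters nearest to the dividing line.

**Lemma 3.** *Let $0<\lambda<1$ and $m\ge0$, and suppose that*
$$\frac1K\sum_{k:\,\omega_k\ge\lambda}(1-\omega_k)\ge m.\tag{3}$$
*Then $T(\omega)\ge\Gamma(\lambda,m)$. Equality holds if (3) is tight and every $\omega_k$ belongs to $\{0,\lambda,1\}$.*

### 5.1. Efficient Districts

Every value of $\phi_{EG}$ is a multiple of $1/K$, so only such tolerances need to be considered.

**Theorem 2.** *Let $\epsilon\ge0$ be a multiple of $1/K$, and let $t=(v-\epsilon)_+$. Then*
$$T_{EG}(\epsilon)=\Gamma(\tfrac12,t)\qquad\text{and}\qquad\frac{t^3}2\le\Gamma(\tfrac12,t)\le\frac{t^3}{2(1-4v)} .$$

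One-party districts have no transportation cost and give an efficiency gap of $v$. To reduce the gap by $t$, a mass $t$ of $B$'s voters must join districts won by $A$. They can be paired with voters of $A$ at a distance of order $t$, which explains the cube.

### 5.2. Symmetric Districts

**Theorem 3.** *If $v=0$, then $T_{PA}(\epsilon)=0$ for all $\epsilon\ge0$. If $v>0$, then:*

*(a) $T_{PA}(0)=\Gamma(2v,\beta)=\frac v6(1+O(v))$.*

*(b) For $\epsilon\ge0$ and $m=(\beta-\epsilon/(4v))_+$,*
$$\frac{vm^3}3\le T_{PA}(\epsilon)\le2000\,vm^3+\frac3K .$$

Perfect symmetry forces every district to have a share of at least $2v$. Even districts deep in $B$'s territory must then include voters of $A$, so the cost is linear in $v$.

For $v>0$, requiring efficiency in addition to symmetry does not change this order. Take $(\frac12-2v)K$ districts of share $2v$, equally many of share $1$, and $4vK$ of share $\frac12+v$. This vector has $\phi_{EG}=\phi_{PA}=0$, and (2) gives $T\le8v$.

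### 5.3. Competitive Districts

No plan has a maximum margin below the statewide margin $2v$.

**Theorem 4.** *For $2v\le\epsilon\le1$,*
$$\frac{1-\epsilon}{54}\le T_{cmpttv}(\epsilon)\le3(1-\epsilon).$$
*Moreover, $T_{cmpttv}(2v)=\Gamma(1-\beta,\beta)=\frac\pi{16}-\frac1{12}+O(v)$.*

Theorems 2–4 and Corollary 1 together give Table 1.

### 5.4. Coarsening

The multilevel algorithm of Swamy et al. (2023) forms its coarse units from populations and adjacencies alone. The next result applies to any such vote-blind choice of small units. A plan *respects* the units if each district takes voters from each unit in that unit's partisan proportions. Plans that keep all units whole have this property.

**Theorem 5.** *Let $K$ be even, and partition $\Omega$ into finitely many units of diameter at most $1/20$. There is a geography with $v=0$ in which:*

*(a) some plan has $\phi_{EG}=\phi_{PA}=0$ and $\phi_{comp}\le25/K$;*

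*(b) every plan that respects the units, and has $\phi_{EG}\le0.08$ or $\phi_{PA}=0$, has $\phi_{comp}\ge3\times10^{-4}$.*

The ratio has order $K$, which is the largest order allowed by Proposition 1. The theorem compares the coarse optimum with plans of unlimited resolution. It does not bound what local search may recover during un-coarsening.

## 6. Conclusions

In a uniformly populated square, the diagonal geography determines the worst-case compactness cost of every requirement on district vote-shares. For perfect efficiency, symmetry, and competitiveness, the part of the price that grows with $K$ is respectively cubic, linear, and constant in $v$.

Three limitations suggest further work. First, the upper bounds are informative for large $K$ and do not give numerical predictions for a state with eight districts. Second, they use arbitrarily fine, interleaved districts, which the moment of inertia does not penalize. Theorem 5 shows that some freedom to separate voters is necessary. Third, the results assume uniform population and exact balance. If district populations may deviate by a fraction $2v$, then $K/2$ one-party districts for each party become feasible and have zero asymmetry. The frontiers for intermediate tolerances are not determined here.

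## References

Alexeev B, Mixon DG (2018a) An impossibility theorem for gerrymandering. *American Mathematical Monthly* 125(10):878–884.

Alexeev B, Mixon DG (2018b) Partisan gerrymandering with geographically compact districts. *Journal of Applied Probability* 55(4):1046–1059.

Alexeev B, Mixon DG (2024) Compact majority-minority districts almost never exist. arXiv:2408.05832.

Benadè G, Procaccia AD, Tucker-Foltz J (2023) You can have your cake and redistrict it too. arXiv:2305.12079.

Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Operations Research* 59(1):17–31.

Bollobás B, Leader I (1991) Compressions and isoperimetric inequalities. *Journal of Combinatorial Theory, Series A* 56(1):47–62.

Burchard A, Carazzato D, Topaloglu I (2023) Maximizers of nonlocal interactions of Wasserstein type. arXiv:2309.05522.

Candau-Tilh J, Goldman M, Merlet B (2023) An exterior optimal transport problem. arXiv preprint.

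Chierichetti F, Kumar R, Lattanzi S, Vassilvitskii S (2017) Fair clustering through fairlets. *Advances in Neural Information Processing Systems* 30.

Chuang G, Hanguir O, Stein C (2024) Drawing competitive districts in redistricting. arXiv:2404.10964.

DeFord D, Dhamankar N, Duchin M, Gupta V, McPike M, Schoenbach G, Sim KW (2020) Implementing partisan symmetry: Problems and paradoxes. arXiv:2008.06930.

Dvoretzky A, Wald A, Wolfowitz J (1951) Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1(1):59–74.

Fryer RG, Holden R (2011) Measuring the compactness of political districting plans. *Journal of Law and Economics* 54(3):493–535.

Hess S, Weaver J, Siegfeldt H, Whelan J, Zitlau P (1965) Nonpartisan political redistricting by computer. *Operations Research* 13(6):998–1006.

Newman A, Röglin H, Seif J (2018) The alternating stock size problem and the gasoline puzzle. *ACM Transactions on Algorithms* 14(2). arXiv:1511.09259.

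Platzman LK, Bartholdi JJ (1989) Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM* 36(4):719–737.

Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8(1):171–176.

Swamy R, King DM, Jacobson SH (2023) Multiobjective optimization for politically fair districting: A scalable multilevel approach. *Operations Research* 71(2):536–562.

# E-Companion

## EC.1. Proofs for Propositions 1 and 2

*Proof of Proposition 1.* Every point is within distance $1$ of the middle of the square, so $\phi_{comp}\le1$.

Among planar sets of area $1/K$, the moment about a point is smallest for the $d$-ball around that point. Its radius $r$ satisfies $2r^2=1/K$, and its moment is $\int_0^r4s^3\,ds=1/(4K^2)$. Summing over districts gives the lower bound.

Translates of this ball tile the plane. Use as districts the tiles inside $\Omega$ at distance at least $K^{-1/2}$ from its boundary. The remainder contains the boundary band of width $K^{-1/2}$ and lies in a band of width $O(K^{-1/2})$.

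Cut the remainder into pieces of area $1/K$ by rays from the middle of the square. There are $O(\sqrt K)$ pieces. Each subtends an angle $O(K^{-1/2})$ and so has diameter $O(K^{-1/2})$. Their total moment is $O(K^{-3/2})$. $\square$

*Proof of Proposition 2.* Divide $\Omega$ into $n\times n$ cells, and traverse them row by row in alternating directions. Each cell has an entry side and an exit side; for the first entry and the last exit, use a side on the boundary of $\Omega$. Divide each such side into $K$ equal segments, numbered from left to right in the direction of travel.

Inside each cell, join corresponding division points by $K-1$ disjoint polygonal arcs, creating $K$ lanes. The lanes can be given any positive areas that sum to the area of the cell. Indeed, an arc between two boundary points of a simple polygon can cut off any fraction of its area in $(0,1)$, so the arcs can be drawn one at a time.

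Give lane $k$ of cell $C$ the area $(1-\delta)|D_k\cap C|+\delta|C|/K$, where $0<\delta<1$. The lanes numbered $k$ form a connected polygon of area $1/K$. Its symmetric difference with $D_k$ has area at most
$$2\sum_C\min\{|D_k\cap C|,\,|C\setminus D_k|\}+\delta .$$
The sum tends to zero as $n\to\infty$ by the Lebesgue density theorem. Take $n$ large and $\delta$ small. $\square$

## EC.2. Proof for Theorem 1

### EC.2.1. The Lower Bound

For $\lambda\in[0,1]$ and real $p,q$,
$$\lambda p^2+(1-\lambda)q^2-\lambda(1-\lambda)(p+q)^2=(\lambda p-(1-\lambda)q)^2\ge0 .$$
With the triangle inequality, this gives
$$\lambda\,d(a,c)^2+(1-\lambda)\,d(b,c)^2\ge\lambda(1-\lambda)\,d(a,b)^2.$$
Suppose a district $D$ is split into parts of areas $\lambda/K$ and $(1-\lambda)/K$, and let $a$ and $b$ be independent uniform points of the two parts. Taking expectations yields
$$\min_c\int_Dd(x,c)^2dx\ge\frac{\lambda(1-\lambda)}K\,\mathbb E\,d(a,b)^2.\tag{EC.1}$$
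The right side is read as zero if $\lambda\in\{0,1\}$.

*Proof of Theorem 1(a).* Apply (EC.1) to the parts $D_k\cap A^*$ and $D_k\setminus A^*$. Let $\sigma_k$ be $1/K$ times the joint law of the ranks $(u,w)$ of $a$ and $b$. If one part is null, set its rank to $\beta$.

The rank of a uniform point of $\Omega$ is uniform on $[0,1]$, so $\sigma$ is a pairing. Since $d(a,b)\ge Q(u)-Q(w)\ge0$, summing (EC.1) over the districts gives $\phi_{comp}\ge T(\omega)$. $\square$

### EC.2.2. Comparing Geographies

The following theorem of Bollobás and Leader (1991) is used. In the grid graph on $\{0,\dots,n-1\}^2$, let $\Delta_i$ be the set of vertices with coordinate sum at most $i$. If a vertex set has at least $|\Delta_i|$ elements, then at least $|\Delta_{i+j}|$ vertices lie within $j$ edges of it, for all integers $i,j\ge0$.

**Lemma EC.1.** *Let $0<w\le u<1$, and let $Y,Z\subset\Omega$ be closed sets with $|Y|\ge1-u$ and $|Z|\ge w$. Then $d(a,b)\le Q(u)-Q(w)$ for some $a\in Y$ and $b\in Z$.*

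*Proof.* Suppose the minimum distance is $\rho>Q(u)-Q(w)$. Choose $w'\in(0,w)$ with $Q(w')+\rho>Q(u)$. Identify the grid vertices with the cells of an $n\times n$ subdivision of $\Omega$. At least $(1-u)n^2$ cells meet $Y$, and at least $wn^2$ cells meet $Z$.

Put $i=\lfloor nQ(w')\rfloor$ and $j=\lfloor n\rho\rfloor-3$. As $n\to\infty$, $|\Delta_i|/n^2$ tends to $w'$, and $|\Delta_{i+j}|/n^2$ tends to a limit greater than $u$. For large $n$, more than $un^2$ cells are therefore within $j$ edges of a cell meeting $Z$. One of them meets $Y$. This gives points of $Y$ and $Z$ at distance at most $(j+2)/n<\rho$, a contradiction. $\square$

*Proof of Lemma 1.* Let $\Pi$ be the set of $K$-tuples of Borel measures of mass $1/K$ on $\Omega^2$. It is convex and weakly compact. For continuous $f,g:\Omega\to\mathbb R$, define
$$c_k(a,b)=\omega_k(1-\omega_k)d(a,b)^2-\omega_kf(a)-(1-\omega_k)g(b),$$
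$$\mathcal L(\pi;f,g)=\int_Af+\int_Bg+\sum_k\int c_k\,d\pi_k .$$
The supremum of $\mathcal L$ over $(f,g)$ is the cost of $\pi$ if $\pi$ is a fractional plan, and is $+\infty$ otherwise.

The function $\mathcal L$ is affine and continuous in each of $\pi$ and $(f,g)$. Since $\Pi$ is compact and convex, the minimax theorem (Sion 1958) gives $\min_\pi\sup_{f,g}\mathcal L=\sup_{f,g}\min_\pi\mathcal L$. It therefore suffices to prove, for fixed $f$ and $g$, that
$$\int_Af+\int_Bg+\frac1K\sum_k\min c_k\le T(\omega).\tag{EC.2}$$

Let $f^\uparrow$ be the nondecreasing function on $(0,1)$ with the same distribution as $f$. Let $g^\downarrow$ be the nonincreasing function with the same distribution as $g$. Because $|A|=1-\beta$ and $|B|=\beta$,
$$\int_Af\le\int_\beta^1f^\uparrow,\qquad\int_Bg\le\int_0^\beta g^\downarrow.\tag{EC.3}$$

Fix $0<w\le\beta\le u<1$. The closed sets $\{f\ge f^\uparrow(u)\}$ and $\{g\ge g^\downarrow(w)\}$ have areas at least $1-u$ and $w$. Evaluating $c_k$ at the points supplied by Lemma EC.1 gives
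$$\min c_k\le\omega_k(1-\omega_k)\big(Q(u)-Q(w)\big)^2-\omega_kf^\uparrow(u)-(1-\omega_k)g^\downarrow(w).$$
Integrate this against $\sigma_k$ for any pairing $\sigma$, and sum over $k$. The marginal conditions give
$$\frac1K\sum_k\min c_k\le\sum_k\omega_k(1-\omega_k)\int\big(Q(u)-Q(w)\big)^2d\sigma_k-\int_\beta^1f^\uparrow-\int_0^\beta g^\downarrow .$$
Adding (EC.3) and taking the infimum over $\sigma$ proves (EC.2). $\square$

### EC.2.3. Rounding a Fractional Plan

The next lemma is essentially due to Newman et al. (2018). A short proof is included for completeness.

**Lemma EC.2.** *Let $\omega\in[0,1]^K$ and $y=M\omega$, where $M$ is doubly stochastic. Some reordering $\omega'$ of $\omega$ satisfies $0\le\sum_{i\le j}(\omega_i'-y_i)\le1$ for every $j$.*

*Proof.* Let $s_r$ denote the sum of the $r$ largest entries of a list. One list *majorizes* another of the same length if the totals agree and every $s_r$ of the first is at least that of the second. Since $M$ is doubly stochastic, $\omega$ majorizes $y$.

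Sort $\omega$ increasingly, and maintain a division of the sorted list into consecutive blocks. Each block has a label between its smallest and largest entries, and only its first entry is still unused. Before step $j$, the labels majorize $(y_j,\dots,y_K)$. Initially the blocks are singletons labeled by their entries.

At step $j<K$, majorization places $y_j$ between the smallest and largest labels. Hence two adjacent blocks have labels $\ell\le y_j\le\ell'$. Let $\omega_j'$ be the unused entry of the upper block. Merge the two blocks, and give the result the label $\ell+\ell'-y_j\in[\ell,\ell']$.

To check that majorization persists, let $p$ be the number of blocks above the merged pair. For $r\le p$, the sum $s_r$ of the labels is unchanged, and deleting $y_j$ cannot increase $s_r$ of the other list. For $r>p$,
$$s_r(y_{j+1},\dots,y_K)+y_j\le s_{r+1}(y_j,\dots,y_K)\le s_{r+1}(\text{old labels})=s_r(\text{new labels})+y_j .$$
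Both totals decrease by $y_j$, so the invariant holds.

After step $j$, the quantity $\sum_{i\le j}(\omega_i'-y_i)$ equals the sum, over blocks, of the label minus the unused entry. Each term lies between zero and the range of its block, and these ranges sum to at most $1$. Finally, let $\omega_K'$ be the last unused entry, which makes the full sum zero. $\square$

Two further published facts are needed.

1. The Sierpiński curve is a surjection $H:[0,1]\to\Omega$ with $\|H(s)-H(t)\|_2\le2\sqrt{|s-t|}$ (Platzman and Bartholdi 1989). Hence $d(H(s),H(t))^2\le8|s-t|$.
2. Let $h_1,\dots,h_K\ge0$ be measurable functions on $\Omega$ with sum $1$. Given finitely many integrable functions $f$, there is a partition $D_1,\dots,D_K$ with $\int_{D_j}f=\int h_jf$ for every $j$ and every given $f$ (Dvoretzky et al. 1951).

*Proof of Lemma 2.* The proof has three parts.

**(a) Tentative centers.** Draw $(k,a,b)$ from the probability measure formed by $\pi_1,\dots,\pi_K$, so that $k$ is uniform on $\{1,\dots,K\}$. Put
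$$c=\omega_ka+(1-\omega_k)b,\qquad\xi=\min H^{-1}(c).$$
Let $q$ be the quantile function of $\xi$. Breaking ties in $\xi$ at random gives a uniform variable $U$ on $(0,1)$ with $\xi=q(U)$ almost surely.

Set $I=\lceil KU\rceil$, $t_0=0$, and $t_j=q(j/K)$ for $1\le j\le K$. Then $I$ is uniform and $t_{I-1}\le\xi\le t_I$, so
$$\mathbb E|\xi-t_I|\le1/K.\tag{EC.4}$$

Using fresh randomness, set $X=a$ with probability $\omega_k$, and $X=b$ otherwise. By the marginal conditions, $X$ is uniform on $\Omega$, and almost surely $X\in A$ exactly when the first option was chosen. Since $d(a,c)=(1-\omega_k)d(a,b)$ and $d(b,c)=\omega_kd(a,b)$,
$$\mathbb E\,d(X,c)^2=R .$$

**(b) Restoring the shares.** The matrix $M_{jl}=\Pr(k=l\mid I=j)$ is doubly stochastic, because $k$ and $I$ are both uniform. The numbers $y_j=\Pr(X\in A\mid I=j)$ satisfy $y=M\omega$. Let $\omega'$ be the reordering from Lemma EC.2.

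Cut the event $\{X\in A\}$, in increasing order of $U$, into consecutive pieces of probabilities $\omega_1'/K,\dots,\omega_K'/K$. Cut $\{X\in B\}$ in the same way into pieces of probabilities $(1-\omega_j')/K$. This is possible because $U$ has no atoms. Let $J$ be the index of the piece that occurs.

Within $\{X\in A\}$, the events $\{I\le j\}$ and $\{J\le j\}$ are both initial segments in $U$, so they are nested. Their probabilities differ by at most $1/K$, by Lemma EC.2. The same holds within $\{X\in B\}$. Therefore
$$\mathbb E|t_I-t_J|=\sum_{j=1}^{K-1}(t_{j+1}-t_j)\Pr(\text{exactly one of }I,J\text{ is at most }j)\le\frac2K .$$
Together with (EC.4) and Fact 1, this gives $\mathbb E\,d(c,H(t_J))^2\le24/K$. By Minkowski's inequality,
$$\big(\mathbb E\,d(X,H(t_J))^2\big)^{1/2}\le\sqrt R+\sqrt{24/K}.$$

**(c) Removing the randomness.** Apply Fact 2 to $h_j(x)=\Pr(J=j\mid X=x)$ and the functions $\mathbf 1_A$, $\mathbf 1_B$, and $d(\cdot,H(t_i))^2$ for $1\le i\le K$. The resulting district $D_j$ has area $1/K$ and share $\omega_j'$. The total moment about the centers $H(t_j)$ is $\mathbb E\,d(X,H(t_J))^2$. Renumbering the districts gives the share vector $\omega$. $\square$

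Theorem 1(b) follows from Lemmas 1 and 2, since $\sqrt{24}<5$.

## EC.3. Proofs for Lemma 3 and Theorem 2

*Proof of Lemma 3.* Given a pairing, multiply $\sum_{k:\omega_k\ge\lambda}(1-\omega_k)\sigma_k$ by a factor of at most $1$ to obtain a measure $\nu$ of mass $m$. The cost of the pairing is at least
$$\lambda\int(Q(u)-Q(w))^2\,d\nu .$$

The $w$-marginal of $\nu$ has density at most $1$ on $(0,\beta]$. Its $u$-marginal has density at most $(1-\lambda)/\lambda$ on $[\beta,1)$, because $1-\omega_k\le\omega_k(1-\lambda)/\lambda$ whenever $\omega_k\ge\lambda$. The quantile functions of these marginals, indexed by mass $s\in(0,m)$, therefore satisfy
$$u(s)\ge\beta+\frac{\lambda s}{1-\lambda},\qquad w(s)\le\beta-m+s .$$
Among couplings of two measures on the line, the increasing coupling minimizes the integral of the squared difference. Since $Q$ is increasing, the cost is at least
$$\lambda\int_0^m\big(Q(u(s))-Q(w(s))\big)^2ds\ge\Gamma(\lambda,m).$$

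For the equality case, give each district of share $\lambda$ the measure equal to $1/K$ times the law of
$$\Big(\beta+\frac{\lambda s}{1-\lambda},\ \beta-m+s\Big),\qquad s\text{ uniform on }(0,m).$$
Distribute the remaining ranks among the districts of shares $0$ and $1$, which contribute nothing to (1). This pairing has cost $\Gamma(\lambda,m)$. $\square$

*Proof of Theorem 2.* If $\phi_{EG}\le\epsilon$, then $S\ge\frac12+2v-\epsilon$. The districts won by $A$ have total area $S$ and contain at most $\frac12+v$ of $A$'s voters. They therefore contain at least $t$ of $B$'s voters, and each has share at least $\frac12$. Lemma 3 gives $T\ge\Gamma(\frac12,t)$.

Conversely, take $2tK$ districts of share $\frac12$, $(\beta-t)K$ of share $0$, and $(1-\beta-t)K$ of share $1$. Awarding the ties to $A$ gives $S=\frac12+v+t$, so $\phi_{EG}\le v-t\le\epsilon$. Lemma 3 gives $T=\Gamma(\frac12,t)$. In a plan with these shares, the ties can be made strict wins by exchanging an arbitrarily small set of voters with a district of share $1$.

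In the integral defining $\Gamma(\frac12,t)$, the two arguments of $Q$ differ by $t$ and lie in $[\frac12-2v,\frac12]$. On this interval $1\le Q'\le(1-4v)^{-1/2}$, which gives the stated bounds. $\square$

## EC.4. Proof for Theorem 3

Without truncation of the swing, the following characterization appears in DeFord et al. (2020). The proof below covers the truncated objective.

**Lemma EC.3.** *$\phi_{PA}=0$ if and only if $\alpha_k+\alpha_{K+1-k}=1+2v$ for every $k$.*

*Proof.* Put $\alpha_k'=-\alpha_{K+1-k}$, $\delta_{kl}=\alpha_k-\alpha_l$, and $\delta_{kl}'=\alpha_k'-\alpha_l'$. Since $\operatorname{cl}$ is odd,
$$Ke_k=\sum_l\big(\operatorname{cl}(\delta_{kl})-\operatorname{cl}(\delta_{kl}')\big).$$
If $\alpha_k+\alpha_{K+1-k}$ is constant, then $\delta=\delta'$, and every $e_k$ vanishes.

Conversely, suppose every $e_k$ vanishes. Multiply the identity by $\alpha_k-\alpha_k'$ and sum over $k$. Antisymmetry in $k$ and $l$ gives
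$$\sum_{k,l}(\delta_{kl}-\delta_{kl}')\big(\operatorname{cl}(\delta_{kl})-\operatorname{cl}(\delta_{kl}')\big)=0 .$$
Each term is nonnegative because $\operatorname{cl}$ is nondecreasing. Hence $\operatorname{cl}(\delta_{kl})=\operatorname{cl}(\delta_{kl}')$ for all $k$ and $l$.

For the gaps $r_k=\alpha_k-\alpha_{k+1}$, this says $\min\{r_k,\frac12\}=\min\{r_{K-k},\frac12\}$. Two gaps with different indices sum to at most $1$, so $r_k=r_{K-k}$. Thus $\alpha_k+\alpha_{K+1-k}$ is constant, and averaging over $k$ shows that it equals $1+2v$. $\square$

*Proof of Theorem 3.* If $v=0$, take $K/2$ districts of share $0$ and $K/2$ of share $1$. Assume now that $v>0$.

**Part (a).** By Lemma EC.3, $\phi_{PA}=0$ implies $\alpha_K=1+2v-\alpha_1\ge2v$. Lemma 3 then gives $T\ge\Gamma(2v,\beta)$. The vector with $K/2$ shares equal to $2v$ and $K/2$ equal to $1$ has $\phi_{PA}=0$ and attains this bound. Finally,
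$$\Gamma(2v,\beta)=2v\beta\int_0^1\big(Q(\beta+vr)-Q(\beta r)\big)^2dr=v\left(\int_0^1(1-\sqrt r)^2dr+O(v)\right),$$
and the last integral equals $\frac16$.

**Part (b), lower bound.** Since $\operatorname{cl}$ is odd, $\sum_ke_k=0$. Also $e_k=e_{K+1-k}$, so
$$\phi_{PA}=\frac4K\sum_{k>K/2}(-e_k)_+ .\tag{EC.5}$$
For $x\in[0,1]$, $\operatorname{cl}(-x)+\operatorname{cl}(1-x)=\frac12-x$. Averaging over the shares gives
$$G(0)+G(1)=-v.\tag{EC.6}$$
The function $G$ is nondecreasing and 1-Lipschitz, so $e_k\le G(0)+\alpha_k+G(1)=\alpha_k-v$.

Every $\alpha_k<v$ has $k>K/2$, since otherwise the mean share would be below $(1+v)/2$. Hence (EC.5) gives
$$\phi_{PA}\ge\frac4K\sum_k(v-\omega_k)_+ .$$

Define $\psi(x)=1-x-(1-x/v)_+$. Checking the cases $x\le v$ and $x\ge v$ shows that, on $[0,1]$,
$$0\le\psi(x)\le1-x,\qquad v\psi(x)\le x(1-x).$$
If $\phi_{PA}\le\epsilon$, the preceding bound on $\phi_{PA}$ gives $\frac1K\sum_k\psi(\omega_k)\ge m$.

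For any pairing, the measure $\nu=\sum_k\psi(\omega_k)\sigma_k$ thus has mass at least $m$, and its $w$-marginal has density at most $1$. Since $Q(u)-Q(w)\ge\beta-w$, the cost of the pairing is at least
$$v\int(\beta-w)^2d\nu\ge v\int_0^ms^2ds=\frac{vm^3}3 .$$

**Part (b), upper bound.** There are three cases.

*Case 1: $m=0$.* Use only the shares $0$ and $1$, so that $T=0$. By (EC.5) and (EC.6), $\phi_{PA}=4v\beta\le\epsilon$.

*Case 2: $m>1/9$.* Use the vector from part (a). Its cost is at most $2v\beta\le v\le729\,vm^3$.

*Case 3: $0<m\le1/9$.* Put
$$j=\lceil9vmK\rceil,\qquad i=\Big\lfloor\frac j{3v}\Big\rfloor,\qquad\lambda=\frac ji,\qquad m'=\frac{i-j}K .$$
Since $vK$ is an integer, $1\le j\le vK$. Since $v\le\frac16$, it follows that $i\ge2j$, $3v\le\lambda\le\frac12$, and $i\ge\frac23\cdot\frac j{3v}$. Consequently,
$$m\le\frac j{9vK}\le\frac i{2K}\le m'\le\frac iK\le\frac13\le\beta .$$

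Take $i$ districts of share $\lambda$, $(\beta-m')K$ of share $0$, and the rest of share $1$. The mean share is $1-\beta$. Exactly $\beta K+j\le K/2$ shares are below $1$, so $e_k=G(\alpha_k)+G(1)$ for $k>K/2$.

Each share in $\{0,\lambda\}$ contributes $\lambda/K$ to $G(\lambda)-G(0)$, and the other shares contribute nonnegative amounts. Thus $G(\lambda)-G(0)\ge\lambda\beta\ge v$. By (EC.6), for $k>K/2$, $e_k=-v$ when $\alpha_k=0$, and $e_k\ge0$ otherwise. Hence
$$\phi_{PA}=4v(\beta-m')\le4v(\beta-m)=\epsilon .$$

By Lemma 3, the cost is $\Gamma(\lambda,m')$. The two arguments of $Q$ in its integrand satisfy $y\le\beta\le x\le\frac12$ and $x-y\le i/K$. Therefore
$$\big(Q(x)-Q(y)\big)^2=\frac{4(x-y)^2}{(Q(x)+Q(y))^2}\le\frac{4(i/K)^2}{2\beta}\le6\Big(\frac iK\Big)^2 .$$
Using $\lambda m'\le j/K$, $i\le j/(3v)$, and $j/K\le9vm+1/K$,
$$\Gamma(\lambda,m')\le\frac2{3v^2}\Big(\frac jK\Big)^3\le\frac8{3v^2}\Big(729v^3m^3+\frac1{K^3}\Big)\le2000\,vm^3+\frac3K ,$$
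where the last step uses $vK\ge1$. $\square$

## EC.5. Proof for Theorem 4

Put $\eta=(1-\epsilon)/2\le\beta$. The requirement is that all shares lie in $[\eta,1-\eta]$. If $\eta=0$, the shares $0$ and $1$ give $T=0$. Otherwise, Lemma 3 gives
$$T\ge\Gamma(\eta,\beta)\ge\eta\int_0^\beta\big(Q(\beta)-Q(s)\big)^2ds=\frac{\eta\beta^2}3\ge\frac{1-\epsilon}{54}.$$

For the upper bound, take $(1-\beta)K$ districts of share $1-\eta$ and $\beta K$ of share $\eta(1-\beta)/\beta$. Both shares lie in $[\eta,1-\eta]$, and the mean share is $1-\beta$. By (2), $T\le8(1-\beta)\eta\le3(1-\epsilon)$.

If $\epsilon=2v$, no share exceeds the mean $1-\beta$, so all shares equal it. Lemma 3 and the identity $Q(1-x)=2-Q(x)$ give
$$T=\Gamma(1-\beta,\beta)=\beta(1-\beta)\int_0^1\big(2-Q((1-\beta)(1-r))-Q(\beta r)\big)^2dr .$$
Uniformly in $r$, the two values of $Q$ are $\sqrt{1-r}+O(v)$ and $\sqrt r+O(v)$. Hence
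$$T=\frac14\int_0^1\big(2-\sqrt{1-r}-\sqrt r\big)^2dr+O(v)=\frac14\Big(5+\frac\pi4-\frac{16}3\Big)+O(v)=\frac\pi{16}-\frac1{12}+O(v).\quad\square$$

## EC.6. Proof for Theorem 5

Let $L$ be the union of the units that meet the strip $\{x_1\le\frac15\}$. Then $L$ contains this strip and lies in $\{x_1\le\frac14\}$, so $\frac15\le|L|\le\frac14$.

Give all of $L$ to party $A$. In every other unit, give $A$ the fraction
$$\lambda=\frac{\frac12-|L|}{1-|L|}$$
of the area. Then $|A|=\frac12$.

**Part (a).** The vector with $K/2$ zeros and $K/2$ ones has $\phi_{EG}=\phi_{PA}=0$ and $T=0$. Apply Theorem 1(b).

**Part (b).** Consider a plan that respects the units, and put $\ell_k=K|D_k\cap L|$. Then $\omega_k=\lambda+(1-\lambda)\ell_k$, so
$$\omega_k-\tfrac12=(1-\lambda)(\ell_k-|L|).\tag{EC.7}$$
For $a\in L$ and $b\notin L$, the distance $d(a,b)$ is at least $(b_1-\frac14)_+$ and at least $(\frac15-a_1)_+$. Apply (EC.1) to the parts $D_k\cap L$ and $D_k\setminus L$. The moment of $D_k$ is then at least each of
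$$\ell_k\int_{D_k}\big(x_1-\tfrac14\big)_+^2dx\qquad\text{and}\qquad(1-\ell_k)\int_{D_k}\big(\tfrac15-x_1\big)_+^2dx .$$

If $\phi_{EG}\le0.08$, the districts won by $A$ cover an area of at least $0.42$. By (EC.7), each has $\ell_k\ge|L|\ge\frac15$. The first integrand is nondecreasing in $x_1$, so
$$\phi_{comp}\ge\frac15\int_0^{0.42}\big(s-\tfrac14\big)_+^2ds=\frac{0.17^3}{15}>3\times10^{-4}.$$

If $\phi_{PA}=0$, Lemma EC.3 and (EC.7) show that the numbers $\ell_k$ are symmetric about $|L|$. They are nonnegative, so each is at most $2|L|\le\frac12$. The second bound gives
$$\phi_{comp}\ge\frac12\int_0^{1/5}\big(\tfrac15-s\big)^2ds=\frac1{750}>3\times10^{-4}.\quad\square$$
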